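# Wide Range Regret Is Either Linear or $\tilde O(T^{1-1/N})$

Claude

*Autonomous unpublished manuscript*

## Abstract

Wide range regret measures an online algorithm against a class of rules that rewrite its actions on selected time steps. It contains external, internal, swap and multi-group regret as special cases. We determine which classes, finite or infinite, admit sublinear regret on the actions actually played, and how large a sublinear regret can be.

With $N$ actions and $T$ time steps, the minimax regret of every class is either $\Theta(T)$ or $\tilde O(T^{1-1/N})$, and the exponent is optimal for every $N\ge2$. A combinatorial parameter, the *cycle dimension*, decides between the two cases. It can be finite when the VC and Littlestone dimensions are infinite.

The same dichotomy, with the same exponent, holds in the partial information (bandit) model. Whenever sublinear regret is possible for a class, it is also possible for its swap closure. We also characterize sublinear regret for real-valued time selection functions.

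## 1. Introduction

Suppose that the decisions of an online algorithm will be audited. The auditor may raise any objection of the form "in situations of this kind, whenever you chose $i$, you should have chosen $j$," taken from a catalogue that is known in advance. The objection succeeds if following it would have saved a constant amount per step. Against which catalogues can the algorithm protect itself, and how quickly?

This is the *wide range regret* of Lehrer (2003). A time selection function describes the situations and a modification rule describes the change. Blum and Mansour (2007) proved a bound of order $\sqrt T$ for finite catalogues. Natural catalogues, however, are infinite, since situations are described by predicates of a context.

For external regret the infinite case is well understood. Classification with a finite label set has regret $\tilde O(\sqrt T)$ if the comparison class has finite Littlestone dimension, and linear regret otherwise (Ben-David et al., 2009; Daniely et al., 2015).

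Modification rules behave differently, because a rule is evaluated only on the actions that the algorithm plays. Take two actions and infinitely many contexts. The class of *all* rules that leave action 1 unchanged has infinite VC dimension, yet always playing 1 gives zero regret. The same holds for action 2, but the union of the two classes forces linear regret. In general, the algorithm may have to learn where each action is exposed to complicated rules, and steer around those places.

Our main result says exactly when this can be done. We define the *cycle dimension* of a class by a game that involves no losses and no randomness. If the dimension is infinite, the regret is at least $c_NT$, where $c_N>0$ depends only on the number of actions. If it is finite, the regret is at most
$$T^{1-1/N}\,\mathrm{polylog}(T).$$
For every $N$ we give a class that attains this exponent. Thus with two actions, sublinear regret always implies regret $\tilde O(\sqrt T)$. With three actions the minimax rate can be $T^{2/3}$, and no larger exponent below 1 is possible. The degree of the polylogarithm grows with the dimension, and we show that an exponential dependence on the dimension is necessary.

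The upper bound holds even if the algorithm sees only the loss of its own action. It also holds if the auditor may use a different rule from the class for each action. So the passage from external to swap regret, and from full to partial information, is possible for every class of rules.

The upper bound is a reduction to the finite case. From the given class we build, online, a polynomial number of pairs, each consisting of a real-valued time selection function and a modification rule. Low regret on these pairs implies low regret on the whole class. The pairs do not cover the class, which may have no small cover. They account for its behavior only along the actions that we play. Our results concern regret, and we make no claim of computational efficiency.

**Related work.** Khot and Ponnuswami (2008) sharpened the bounds for finite classes, and Lee et al. (2022) derived such bounds from a one-step minimax argument, which we also use. Regret against a general class of transformations is known as $\Phi$-regret (Greenwald and Jafari, 2003).

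For infinite classes, earlier general upper bounds require the whole class to be simple. Gordon et al. (2008) assume an external regret algorithm over the transformations, and Farina and Perdomo (2026) assume one over an associated class of tests. Rakhlin et al. (2011) bound the regret by a sequential Rademacher complexity, which in our setting is linear whenever the Littlestone dimension is infinite. Multi-group regret (Blum and Lykouris, 2020) has been studied for large classes under restrictions on the contexts (Deng et al., 2024; Okoroafor, 2026). Dagan et al. (2024) and Peng and Rubinstein (2024) treat the complementary problem of swap regret with very many actions.

Closest in spirit is the mutual Littlestone dimension of Hu and Peale (2023), which can be finite for two classes that are each complex. It characterizes a different task, in which one class generates the labels and the other is the benchmark.

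Several of our ingredients are classical. Predicting so that every mistake lowers a dimension is due to Littlestone (1988), and indexing experts by the times of mistakes is due to Ben-David et al. (2009). The weights in Section 3 resemble those of online set cover (Alon et al., 2009). The voting argument in Section 4 is of the kind used by Auer and Long (1999) and Daniely and Helbertal (2013).

## 2. Model and Preliminaries

There are $N\ge2$ actions $[N]=\{1,\dots,N\}$, an arbitrary set $X$ of contexts, and a known horizon $T$. At step $t$ an adversary, who has seen the earlier actions, picks a context $x^t\in X$ and a loss vector $\ell^t\in[0,1]^N$. The algorithm sees $x^t$ and draws an action $a^t$. It then observes $\ell^t$ in the *full information model*, and only $\ell^t_{a^t}$ in the *partial information model*. A context may be a feature vector, the time, or the whole history. Our upper bounds hold however the contexts arise, while the lower bounds let the adversary choose them.

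A *rule* is a function $F:X\times[N]\to[N]$. The regret against a nonempty class $\mathcal F$ of rules is
$$\sup_{F\in\mathcal F}\ \sum_{t=1}^T\Big(\ell^t_{a^t}-\ell^t_{F(x^t,a^t)}\Big).$$
We write $R_T(\mathcal F)$ and $R_T^{MAB}(\mathcal F)$ for the minimax expected regret in the two models, so that $R_T\le R_T^{MAB}$. We write $\log$ for the logarithm to base 2.

A time selection function $I:X\to\{0,1\}$ paired with a rule $F$ is again a rule: it follows $F$ where $I=1$ and changes nothing elsewhere. Boolean time selection therefore needs no separate notation. The real-valued case is treated in Section 6.

Regret here refers to the actions drawn, as in Lehrer (2003), Rakhlin et al. (2011) and the lower bounds of Blum and Mansour (2007). Our full information upper bound also applies to regret defined on the algorithm's distributions. To see this, output the marginal law of $a^t$ on the observed sequence of contexts and losses, and take expectations.

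### The Cycle Dimension

A *cycle* $(Z,z)$ is a nonempty set $Z\subseteq[N]$ with a cyclic permutation $z$ of $Z$. It is a *loop* if $|Z|=1$. A *position* is a tuple $V=(V_1,\dots,V_N)$ of nonempty subsets of $\mathcal F$. As in the reduction of Blum and Mansour, the $i$-th component is responsible for modifications of action $i$.

**Definition 1** *A round of the cycle game from position $V$ has three parts.*

1. *Breaker names a context $x$.*
2. *Predictor names a cycle $(Z,z)$.*
3. *Breaker picks $i\in Z$ and replaces $V_i$ by $\{F\in V_i:F(x,i)\ne z(i)\}$. This move is legal only if the new set is nonempty.*

*The cycle dimension $\mathrm{cd}(V)$ is the supremum of the numbers of legal moves that Breaker can guarantee. We set $\mathrm{cd}(\mathcal F)=\mathrm{cd}(\mathcal F,\dots,\mathcal F)$.*

Predictor may choose which actions to make predictions about, provided that the predictions do not lead outside those actions.

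If $\mathrm{cd}(V)<\infty$, then for every $x$ there is a cycle against which every legal move lowers the dimension. Otherwise Breaker could guarantee $\mathrm{cd}(V)+1$ moves. We fix such a cycle and call it the *standard cycle* of $V$ at $x$.

**Theorem 2** *For every $N\ge2$ there are constants $c_N,C_N>0$ such that the following hold for all $T\ge2$.*

*(a) If $\mathrm{cd}(\mathcal F)=\infty$, then $R_T(\mathcal F)\ge c_NT$.*

*(b) If $\mathrm{cd}(\mathcal F)=d<\infty$, then*
$$R_T(\mathcal F)\le R_T^{MAB}(\mathcal F)\le (C_N\log T)^{3d+N+2}\;T^{1-1/N}.$$

*(c) There is a class $\mathcal F$, independent of $T$, with $\mathrm{cd}(\mathcal F)\le 2N$ and $R_T(\mathcal F)\ge T^{1-1/N}/(8N)$.*

The three parts are Theorems 9, 12 and 10 below. In proving (b) we assume $T\ge(2N)^N$ and $d\le\log T$. Otherwise the bound exceeds $T$ once $C_N\ge2N$.

The *swap closure* $\mathcal F^{sw}$ consists of all rules $F$ such that for each $i$, the function $F(\cdot,i)$ equals $F_i(\cdot,i)$ for some $F_i\in\mathcal F$. The cycle game looks at members of $V_i$ only through $F(\cdot,i)$. Hence $\mathrm{cd}(\mathcal F^{sw})=\mathrm{cd}(\mathcal F)$, which gives the following.

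**Corollary 3** *If $R_T(\mathcal F)=o(T)$, then $R_T^{MAB}(\mathcal F^{sw})=\tilde O(T^{1-1/N})$.*

## 3. Generic Reduction to Finitely Many Rules

Let $\mathrm{cd}(\mathcal F)=d<\infty$. We grow a tree in which each node holds a position and bets on its standard cycle. A rule that contradicts the bet lies in a position of smaller dimension, which is handed to a child.

The difficulty is that different children ask for different actions. Each node therefore has a *tolerance* $\alpha_j$ for each action $j$. It aims for regret about $\alpha_j$ per play of $j$, plus an overhead of about $1/P_j$, where
$$P_j=\prod_{i\ne j}\alpha_i .$$
A child that restricts $V_i$ still contains all of $V_j$ for $j\neq i$. If enough such children ask for $j$, the node can divide the step among them. If few do, it can overrule them and charge the cost to its tolerance. Running each child at all tolerances makes this compromise cost only a polylogarithmic factor per generation.

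### The tree

A *level* is a power of two in $[1/T,1]$. There are $L\le1+\log T$ levels. Each node $u$ has a position $V^u$ and levels $\alpha^u_1,\dots,\alpha^u_N$ as its tolerances. Initially there is only the root, with position $(\mathcal F,\dots,\mathcal F)$.

The children of a node are indexed by triples $(i,s,\nu)$ consisting of an action, a time step and a level. The node keeps a weight $w_s$ for each step $s$ at which it has created children. We omit $u$ from the notation when it is clear.

At step $t$, let $(Z_u,z_u)$ be the standard cycle of $V^u$ at $x^t$. A *plan* $\omega$ assigns an action $\omega_u\in Z_u$ to each existing node. We explain later how plans are chosen. Given a plan, the tree makes two passes.

**Proposals, from the leaves to the root.** At node $u$, for $i\ne j$, let
$$n_{ij}=\sum_{\text{children }(i,s,\nu)\text{ that propose }j}w_s\,\nu .$$
If $n_{ij}\ge\alpha_i$ for some $i\neq j$, the node takes the first such pair, proposes $j$, and is said to *delegate*. Otherwise it proposes $\omega_u$ and is said to *act directly*. The root's proposal is played.

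**Shares, from the root to the leaves.** Let $j=a^t$. The root receives share 1. Only nodes that proposed $j$ will receive positive shares. A node with share $\lambda>0$ proceeds as follows.

If it delegates using the pair $(i,j)$, each child $(i,s,\nu)$ that proposed $j$ receives the share $\lambda w_s\nu/n_{ij}$.

If it acts directly, it does three things.

1. For each $s$ such that children $(j,s,\cdot)$ exist, it finds the lowest level $\nu_s$ at which such a child proposed $j$, and gives that child the share $\lambda$. It sets $r_s=0$ if $\nu_s=\alpha_j$, and $r_s=\nu_s$ if $\nu_s>\alpha_j$. If none of these children proposed $j$, the step is *uncovered* for $s$, and $r_s=1$.

2. For each such $s$ it updates
$$w_s\leftarrow w_s\Big(1+\frac{\lambda r_s}{\alpha_j\Lambda^t_j+M^t_j}\Big).\tag{1}$$
Here $\Lambda_j^t$ and $M_j^t$ are the sum and the maximum of the node's shares over the steps $\tau\le t$ with $a^\tau=j$.

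3. If $V'=\{F\in V_j:F(x^t,j)\ne z_u(j)\}$ is nonempty, it sets $w_t=1/T$ and creates a child $(j,t,\nu)$ for each level $\nu\ge\alpha_j$. The child inherits the node's position and tolerances, with $V_j$ replaced by $V'$ and $\alpha_j$ replaced by $\nu$. It takes part from step $t+1$.

All other nodes have share 0 and do not change. We write $\lambda_u^t$ for the share of $u$ at step $t$. For use in Section 5 we also allow the tree to *sit out* a step, in which case all shares are 0.

Each child has smaller dimension than its parent, so the depth is at most $d$. A node is identified by its *address*, the sequence of triples leading to it. The address determines its tolerances, and there are at most $(NTL+1)^d$ addresses.

### Analysis of the tree

The next two statements hold for every sequence of plans.

**Claim 4** *Every positive share lies in $[T^{-4d},1]$. At every node and every time,*
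$$\sum_s w_s\le W:=1+2N^2\big(1+(4d+1)\ln T\big).$$

**Proof** Suppose a node with share $\lambda>0$ acts directly on $j$, and let $r_s>0$. If the step is uncovered for $s$, the child $(j,s,1)$ proposed an action other than $j$. Otherwise the child $(j,s,\nu_s/2)$ did. Since the node did not delegate,
$$\sum_s w_sr_s\le2\sum_{k\ne j}n_{jk}\le 2N\alpha_j .$$
So (1) increases the total weight by at most $2N\lambda/\Lambda_j^t\le 2N$. Newly created weights contribute at most 1 over the whole run.

It follows that the total weight is at most $3NT$. The levels sum to less than 2, so $n_{ij}\le6NT\le T^2$. Weights never decrease, so $w_s\nu\ge T^{-2}$. A delegation therefore multiplies a share by a factor in $[T^{-4},1]$, which proves the first statement.

For a fixed $j$, every positive term $\lambda^t_u/\Lambda_j^t$ after the first is at most $\ln(\Lambda_j^t/\Lambda_j^{t-1})$. Hence these terms sum to at most $1+\ln(T\cdot T^{4d})$. Summing over $j$ proves the second statement. ∎

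Let $\Lambda_{u,j}$ and $M_{u,j}$ be the final values of $\Lambda_j^t$ and $M_j^t$ at $u$, both zero if $u$ never has a positive share when $j$ is played. Define
$$R_{u,j}(F)=\sum_{t:\,a^t=j}\lambda_u^t\big(\ell_j^t-\ell^t_{F(x^t,j)}\big).$$
Let $D_{u,j}$ be the set of steps at which $a^t=j$, $\lambda^t_u>0$ and $u$ acts directly. Writing $z_u^t$ for $z_u$ at step $t$, define
$$G_{u,j}(s)=\sum_{t\in D_{u,j},\ t<s}\lambda_u^t\big(\ell^t_j-\ell^t_{z^t_u(j)}-\alpha_j^u\big).$$
This is the regret, less the tolerance, against one rule under one real-valued time selection function. Finally, let
$$\Gamma=LW+L+3+\log(TW)=O_N(\log^3T).$$

**Lemma 5** *Fix an action $j$ and a number $B\ge1$. Suppose that $G_{u,j}(s)\le BM_{u,j}/P_j^u$ for all nodes $u$ and all $s\le T+1$. Then for every node $u$ at depth $k$ and every $F\in V_j^u$,*
$$R_{u,j}(F)\le\Gamma^{d-k}\Big(\alpha_j^u\Lambda_{u,j}+\frac{BM_{u,j}}{P_j^u}\Big).$$

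**Proof** We use downward induction on $k$. Write $\Lambda,M,P$ for $\Lambda_{u,j},M_{u,j},P_j^u$.

A node at depth $d$ has dimension 0. It never delegates, and $F(x^t,j)=z^t_u(j)$ for all $t\in D_{u,j}$. So $R_{u,j}(F)=G_{u,j}(T+1)+\alpha_j\Lambda$, as required.

Now let $k<d$ and $A=\Gamma^{d-k-1}$. We split $R_{u,j}(F)$ according to how $u$ acts.

*Delegated steps.* When $j$ is played, a child $v=(i,s,\nu)$ with $i\ne j$ receives a positive share only by delegation, and the delegated shares add up to the share of $u$. The delegated steps therefore contribute exactly $\sum_vR_{v,j}(F)$, and $\sum_v\Lambda_{v,j}\le\Lambda$.

Each such child has $V_j^v=V_j^u$ and $\alpha_j^v=\alpha_j$. With $w_s$ denoting the final weight, it also has
$$M_{v,j}\le M\,\frac{w_s\nu}{\alpha_i},\qquad P_j^v=P\,\frac{\nu}{\alpha_i}.$$
The factors $\nu/\alpha_i$ cancel, so $\sum_vM_{v,j}/P_j^v\le LWM/P$. By induction, the delegated steps contribute at most
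$$A\big(\alpha_j\Lambda+LW\cdot BM/P\big).\tag{2}$$

*Direct steps up to the first disagreement.* Let $s$ be the first step in $D_{u,j}$ with $F(x^s,j)\ne z_u^s(j)$, or $T+1$ if there is none. The steps of $D_{u,j}$ up to and including $s$ contribute at most
$$G_{u,j}(s)+\alpha_j\Lambda+M\le\alpha_j\Lambda+2BM/P.\tag{3}$$

*Later direct steps.* If $s\le T$, the children $(j,s,\nu)$ were created, and their $j$-th components contain $F$. Each later step of $D_{u,j}$ is either uncovered for $s$ or passes its full share to exactly one of these children. They receive no other shares when $j$ is played. By induction, the later steps contribute at most
$$\sum_{t\text{ uncovered}}\lambda_u^t+A\sum_\nu\Big(\nu\Lambda_{(j,s,\nu),j}+\frac{BM}P\Big)\le A\Big(\alpha_j\Lambda+\sum_t\lambda_u^tr_s^t+\frac{LBM}P\Big).\tag{4}$$

The fraction in (1) lies in $[0,1]$, and $1+y\ge2^y$ on that interval. The weight $w_s$ starts at $1/T$ and never exceeds $W$. Hence
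$$\sum_t\lambda_u^tr_s^t\le(\alpha_j\Lambda+M)\log(TW).$$
Substitute this in (4), add (2) and (3), and use $M\le BM/P$. The total is at most $A\Gamma(\alpha_j\Lambda+BM/P)$. ∎

### Choosing the plans

It remains to enforce the hypothesis of Lemma 5. A *test* is a triple $c=(u,j,\kappa)$ consisting of an address, an action, and a power of two $\kappa\in[T^{-4d},1]$. The number $K$ of tests satisfies $\ln(KT)=O_N(\log^2T)$.

At the current step, call $c$ *awake* if $u$ exists, $j\in Z_u$ and $z_u(j)\ne j$. For an awake test let
$$\gamma_c(\ell)=\ell_j-\ell_{z_u(j)}-\alpha_j^u+P_j^u .$$
Let $\lambda_c(\omega)$ be the share of $u$ under plan $\omega$ if that share lies in $(\kappa/2,\kappa]$ and $u$ acts directly with $\omega_u=j$. Otherwise let $\lambda_c(\omega)=0$. For a test that is not awake, these quantities and all increments defined below are 0.

**Claim 6** *For any numbers $b_c\ge0$ there is a distribution $\rho$ over plans such that*
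$$\sum_cb_c\,\mathbb E_{\omega\sim\rho}[\lambda_c(\omega)]\,\gamma_c(\ell)\le0\qquad\text{for all }\ell\in[0,1]^N.$$

**Proof** The expression is affine in each of $\rho$ and $\ell$. By the minimax theorem it suffices to find a good plan for each $\ell$.

Let $\omega_u$ be an action $j\in Z_u$ that minimizes $\ell_j+P_j^u$. If $k=z_u(j)\ne j$, then $\alpha_j^u$ is one of the factors of $P_k^u$. Therefore
$$\ell_j+P_j^u\le\ell_k+P_k^u\le\ell_k+\alpha_j^u .$$
So $\gamma_c(\ell)\le0$ whenever $\lambda_c(\omega)>0$. ∎

Let $\alpha$ be the level in $[T^{-1/N},2T^{-1/N})$, and give the root tolerance $\alpha$ for every action. Put
$$\theta_c=\frac{P_j^u}{4\kappa},\qquad X_c^t=\lambda_c(\omega^t)\big(\ell_j^t-\ell^t_{z^t_u(j)}-\alpha_j^u\big).$$
At step $t$ the algorithm draws the plan $\omega^t$ from the distribution of Claim 6 for $b_c=\theta_c\exp(\theta_c\sum_{\tau<t}X_c^\tau)$.

**Theorem 7** *In the full information model, with probability at least $1-1/T$, this algorithm has regret at most $(C_N\log T)^{3d+2}\,T^{1-1/N}$.*

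**Proof** We have $|X_c^t|\le2\lambda_c(\omega^t)$ and $\theta_c\lambda_c(\omega^t)\le P_j^u/4$. Since $e^y\le1+y+y^2$ for $y\le1$,
$$e^{\theta_cX_c^t}\le1+\theta_c\lambda_c(\omega^t)\gamma_c(\ell^t).$$
By Claim 6, $\sum_c\exp(\theta_c\sum_{\tau\le t}X_c^\tau)$ is a nonnegative supermartingale. It starts at $K$, so by Ville's maximal inequality it stays below $KT$ with probability at least $1-1/T$. On that event,
$$\sum_{t<s}X_c^t\le\frac{4\kappa\ln(KT)}{P_j^u}\qquad\text{for all }c\text{ and }s.$$

For given $u$ and $j$, only tests with $\kappa<2M_{u,j}$ have nonzero increments, and these values of $\kappa$ sum to at most $4M_{u,j}$. Steps at which the cycle is a loop contribute negatively to $G_{u,j}$. So Lemma 5 applies with $B=16\ln(KT)$.

Summing its conclusion at the root over $j$ bounds the regret against every $F\in\mathcal F$ by
$$\Gamma^d\big(\alpha T+NB\alpha^{1-N}\big)\le\Gamma^d(2+NB)\,T^{1-1/N}.\qquad∎$$

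## 4. Lower Bounds

We show that finite dimension is necessary, that the exponent $1-1/N$ is attained, and that the dependence on the dimension cannot be polynomial.

For the first result there are two obstacles. Breaker controls a rule in $V_i$ only at action $i$, while its regret depends on all actions. Also, the gain of one rule might cancel the loss of another. We therefore track $N$ complete rules, with weights that prevent cancellation.

Let $\mathcal T$ be the finite set of tuples $f=(f_1,\dots,f_N)$ of maps $[N]\to[N]$. Let $q_k=2^{k-1}/(2^N-1)$, and define
$$g(f,i,\ell)=\ell_i-\sum_kq_k\ell_{f_k(i)} .$$
For nonempty $S\subseteq\mathcal T$, define
$$\mathrm{val}(S)=\min_p\max_{\ell\in\{0,1\}^N}\sum_ip_i\max_{f\in S}g(f,i,\ell),$$
where $p$ ranges over distributions on $[N]$.

**Lemma 8** *If $\mathrm{val}(S)\le0$, there is a cycle $(Z,z)$ with $f_i(i)=z(i)$ for all $f\in S$ and $i\in Z$.*

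**Proof** Let $p$ be optimal and let $C$ be its support. We have $g(f,i,\mathbf 1-\ell)=-g(f,i,\ell)$. Adding the inequalities for $\ell$ and $\mathbf 1-\ell$ gives
$$\sum_ip_i\Big(\max_{f\in S}g(f,i,\ell)-\min_{f\in S}g(f,i,\ell)\Big)\le0 .$$
So for $i\in C$, the value $g(f,i,\ell)$ does not depend on $f\in S$. Taking $\ell$ to be the $j$-th unit vector, neither does $\sum_{k:f_k(i)=j}q_k$. The subset sums of $q$ are distinct, so $z(i):=f_i(i)$ does not depend on $f$.

Now let $\ell$ be the indicator of $C$. Then $g(f,i,\ell)\ge0$ for all $i\in C$, so all these values are 0. This forces $z(i)\in C$. A map from $C$ to itself contains a cycle. ∎

The lemma shows that $\mathrm{val}(\mathcal T)>0$. Let $c_N$ be the least positive value of $\mathrm{val}$.

**Theorem 9** *If $\mathrm{cd}(\mathcal F)=\infty$, then $R_T(\mathcal F)\ge c_NT$ for every $T$.*

**Proof** For a position $U$, a context $x$ and $f\in\mathcal T$, let $U^{x,f}$ have components $\{F\in U_k:F(x,\cdot)=f_k\}$. We consider only those $f$ for which all components are nonempty.

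Every position has *height* at least 0. It has height at least $n+1$ if, for some $x$, the set of $f$ for which $U^{x,f}$ has height at least $n$ is nonempty and has positive value. Write $H(U)$ for the height, and $H_0$ for the height of $(\mathcal F,\dots,\mathcal F)$.

*Infinite height forces linear regret.* The adversary maintains a position whose height is at least the number of remaining steps. It shows the corresponding context, whose set $S$ has value at least $c_N$. By the minimax theorem it can draw $\ell^t$ so that $\mathbb E\max_{f\in S}g(f,i,\ell^t)\ge c_N$ for every $i$. After seeing $a^t$, it takes a maximizing $f^t$ and moves to $U^{x^t,f^t}$.

At the end, pick $F_k\in U_k$ for each $k$. The $q$-weighted average of the regrets against $F_1,\dots,F_N$ is $\sum_tg(f^t,a^t,\ell^t)$. Its expectation is at least $c_NT$.

*Finite height implies finite dimension.* If $H(U)$ is finite, then for each $x$ the set $\{f:H(U^{x,f})\ge H(U)\}$ is empty or has value at most 0. Let $U$ *recommend* the cycle given by Lemma 8, or any cycle if the set is empty.

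Predictor keeps a list of positions, initially just $(\mathcal F,\dots,\mathcal F)$, and gives $U$ the weight $(2|\mathcal T|)^{H(U)}$. It names the cycle recommended by the largest total weight. It then replaces each $U$ that recommended this cycle by all the $U^{x,f}$ of smaller height. These have at most half the weight of $U$ in total. If there are $J$ cycles, the total weight is multiplied by at most $1-1/(2J)$ in each round.

Suppose Breaker makes $n$ legal moves, and pick $F_i$ from the final set $V_i$ for each $i$. We claim that the list always contains a position $U$ with $F_k\in U_k$ for all $k$. Indeed, suppose such a $U$ is replaced in a round in which Breaker picks $i$. The tuple $f=(F_k(x,\cdot))_k$ has $f_i(i)\ne z(i)$. So $U^{x,f}$ has smaller height and enters the list.

The total weight therefore stays at least 1, and $n\le2JH_0\ln(2|\mathcal T|)$. Thus $\mathrm{cd}(\mathcal F)=\infty$ implies $H_0=\infty$. ∎

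The exponent is attained already by internal regret with Boolean time selection.

**Theorem 10** *There is a class with $\mathrm{cd}(\mathcal F)\le2N$ and $R_T(\mathcal F)\ge T^{1-1/N}/(8N)$ for every $T$.*

**Proof** Let $X$ be the disjoint union of the grids $[m]^N$ for $m\ge1$. An *$i$-slab* is a set of the form $\{x\in[m]^N:x_i=c\}$. For each $i$ and each subset $S$ of an $i$-slab, the class contains the rule that changes $i$ to $i+1\pmod N$ on $S$ and changes nothing else.

Predictor first names the loops at $1,\dots,N$. If Breaker survives, each $V_i$ is confined to subsets of one $i$-slab. These slabs have at most one common point $x^*$. At any other context some loop admits no legal move, so Breaker must keep naming $x^*$. Predictor names the $N$ loops again. After that, every rule in $V_i$ changes $i$ to $i+1$ at $x^*$, and the cycle $i\mapsto i+1$ ends the game.

For the regret, let $m=\lceil T^{1/N}\rceil$. The adversary shows $T$ distinct points of $[m]^N$ and uses independent fair bits as losses. Call a step *bad* if $\ell^t_{a^t}=1$ and $\ell^t_{a^t+1}=0$. This has probability $1/4$.

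Assign each bad step to the $a^t$-slab through $x^t$. There are $Nm$ slabs. For each slab, the rule that selects exactly the contexts assigned to it gains 1 on each of them. So the expected regret is at least $T/(4Nm)\ge T^{1-1/N}/(8N)$. ∎

**Theorem 11** *Let $N=2$, let $b\ge3$ be odd, and let $h\ge1$. There is a class with $\mathrm{cd}(\mathcal F)\le(b-1)h+3$ and $R_T(\mathcal F)\ge\frac12\big(\frac{b+1}2\big)^h$ at $T=8b^h$.*

With $b=3$, the regret of classes of dimension at most $d$ can be $2^{\Omega(d)}\sqrt T$. With $b$ large, the theorem excludes every bound of the form $\mathrm{poly}(d,\log T)\,T^{1-\delta}$ with fixed $\delta>0$.

**Proof** Let $n=b^h$. Given $y\in\{1,2\}^n$, label the leaves of the complete $b$-ary tree of height $h$ by $y$, and label each inner vertex by the majority of its children. Let $i(y)$ be the root label. Let $S(y)$ be the set of leaves whose whole path to the root is labelled $i(y)$. Then $|S(y)|\ge(\frac{b+1}2)^h$.

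Contexts are pairs $(\sigma,t)$, where $\sigma$ is a string of length less than $n$ and $t$ is an integer. A rule is specified by $y$, a set $S\subseteq S(y)$, and integers $t_k$ for $k\in S$. It changes $i(y)$ to the other action at the contexts $(y_1\cdots y_{k-1},t_k)$ for $k\in S$, and changes nothing else.

*Regret.* Use fair bits as losses and define bad steps as before. At step $t$ show $(\sigma,t)$, where $\sigma$ lists the actions played at the bad steps so far. After $n$ bad steps, use zero losses. By Markov's inequality, $n$ bad steps occur within $8n$ steps with probability at least $1/2$. They then spell a string $y$, and the rule with $S=S(y)$ and $t_k$ equal to the $k$-th bad step gains $|S(y)|$. In any case the regret is nonnegative, since $S$ may be empty.

*Dimension.* Say that $V_i$ *may move* at a context if some member changes $i$ there, and *must move* if all do. If some $V_i$ cannot move, or both must move, Predictor ends the game. Otherwise it names the loop at an action $i$ for which $V_i$ need not move, preferring the action not used in the previous round.

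Let the $r$-th legal move use the string $\sigma_r$ and the action $i_r$. It forces the rules in $V_{i_r}$ to have $i(y)=i_r$, to have $y$ extend $\sigma_ri_r$, and to have the leaf $k_r=|\sigma_r|+1$ in $S$, with $t_{k_r}$ fixed. In particular, no pair $(\sigma,i)$ is used twice.

Let $m$ be maximal such that $\sigma_{r+1}$ extends $\sigma_ri_r$ for all $r<m$. In the first $m$ rounds each leaf is new and can be omitted from $S$. So neither component must move, and the actions alternate.

Let $v_r$ be the lowest common ancestor of $k_r$ and $k_{r+1}$. For $r+2\le m$, the leaf $k_{r+2}$ lies below $v_r$. Otherwise $\sigma_{r+2}$ would determine the label of $v_r$, and since both components may move in that round, this label would be both 1 and 2. Thus each $v_{r+1}$ equals $v_r$ or lies below it. A vertex occurs at most $b-1$ times in this sequence, because each occurrence advances to a later child. Hence $m\le(b-1)h+1$.

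Suppose there is another move, with string $\sigma$. Since $V_{i_m}$ may move there and $\sigma$ does not extend $\sigma_mi_m$, the string $\sigma i_m$ is a prefix of $\sigma_mi_m$. After this round the other component must move at that context. So all strings in $V_1$ extend $\sigma1$, and all strings in $V_2$ extend $\sigma2$. From then on, both components may move only at contexts with string $\sigma$. There are therefore at most two moves after the $m$-th. ∎

## 5. The Reduction in the Partial Information Model

A test compares the played action $j$ with another action $k$ whose loss is now hidden. Estimating that loss inflates the variance by $1/p_k$, where $p_k$ is the probability of playing $k$. On the other hand, an action played with probability $p_k$ can be given the tolerance $\alpha/p_k$ at an expected cost of only $\alpha$ per step. The two effects cancel in the overhead $1/P_j$. We therefore keep one tree for each approximate value of $p$, and use a fixed point to make that value correct.

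Let $\alpha$ be as before, so that $N\alpha\le1$. Let $\Pi$ be the set of vectors $\pi$ of $N$ levels in $[\alpha,1]$. For each $\pi\in\Pi$ we keep a tree whose root has tolerances $\alpha/\pi_i$. A test is now a tuple $c=(\pi,u,j,\kappa)$. The number $K$ of tests still satisfies $\ln(KT)=O_N(\log^2T)$. We set
$$Q_{\pi,j}=\prod_{i\ne j}\pi_i,\qquad\theta_c=\frac{P_j^u\,Q_{\pi,j}}{20\kappa}.$$

At step $t$, let $\rho_\pi$ be the distribution given by Claim 6 for tree $\pi$, with $b_c=\theta_c\exp(\theta_c\sum_{\tau<t}Y_c^\tau)$. The variables $Y_c^\tau$ are defined below.

For a distribution $p$ with all $p_i\ge\alpha$, consider the following procedure.

- With probability $N\alpha$, *explore*: play a uniformly random action and let all trees sit out.
- Otherwise, round each $p_i$ independently to one of the two adjacent levels, preserving its mean. This gives $\pi\in\Pi$ with $p_i/2\le\pi_i\le2p_i$. Run tree $\pi$ with a plan $\omega\sim\rho_\pi$, and let the other trees sit out.

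The law of the resulting action is continuous in $p$, and all its coordinates are at least $\alpha$. By Brouwer's theorem there is a $p^t$ for which this law is $p^t$ itself. The algorithm runs the procedure with $p^t$.

Let $\lambda_c=\lambda_c(\omega)$ if the tree of $c$ is run, and $\lambda_c=0$ otherwise. Let $\bar\lambda_c$ be its expectation over the randomness of this step. For an awake test, write $k=z_u(j)$ and $\hat\ell_k=\ell_k^t\,\mathbf 1[a^t=k]/p_k^t$, and define
$$Y_c^t=\lambda_c(\ell_j^t-\alpha_j^u)-\bar\lambda_c\hat\ell_k+\tfrac12P_j^u\bar\lambda_c,\qquad \tilde Y_c^t=\bar\lambda_c\hat\ell_k-\lambda_c\ell_k^t-\tfrac12P_j^u\bar\lambda_c .$$
The algorithm can compute $Y_c^t$, because $\lambda_c>0$ only if $j$ is played. The variable $\tilde Y_c^t$ is used only in the analysis. Their sum is $X_c^t=\lambda_c(\ell^t_j-\ell^t_k-\alpha_j^u)$.

**Theorem 12** *In the partial information model, this algorithm has expected regret at most $(C_N\log T)^{3d+N+2}\,T^{1-1/N}$.*

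**Proof** Condition on the past and fix a test with $\bar\lambda_c>0$; the other tests have zero increments. Its vector $\pi$ is a possible rounding of $p^t$, and $k\neq j$. So $p^t_k\ge\pi_k/2\ge Q_{\pi,j}/2$.

Both $|Y_c^t|$ and $|\tilde Y_c^t|$ are at most $\xi=\lambda_c+\bar\lambda_c\hat\ell_k+\bar\lambda_c/2$. We have $\xi\le4\kappa/Q_{\pi,j}$ and $\mathbb E\xi\le\frac52\bar\lambda_c$. Hence
$$\theta_c\xi\le P_j^u/5\le1,\qquad \theta_c^2\,\mathbb E\xi^2\le\tfrac12\theta_cP_j^u\bar\lambda_c .$$
Using $\mathbb E\hat\ell_k=\ell_k^t$ and $e^y\le1+y+y^2$, we get
$$\mathbb E\,e^{\theta_cY_c^t}\le1+\theta_c\bar\lambda_c\gamma_c(\ell^t),\qquad\mathbb E\,e^{\theta_c\tilde Y_c^t}\le1 .$$

Within tree $\pi$, the number $\bar\lambda_c$ is $\mathbb E_{\rho_\pi}[\lambda_c(\omega)]$ times the probability that this tree is run. So by Claim 6, both
$$\sum_c\exp\Big(\theta_c\sum_{\tau\le t}Y_c^\tau\Big)\quad\text{and}\quad\sum_c\exp\Big(\theta_c\sum_{\tau\le t}\tilde Y_c^\tau\Big)$$
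are supermartingales. With probability at least $1-2/T$ both stay below $KT$. In that case $\sum_{t<s}X_c^t\le2\ln(KT)/\theta_c$ for all $c$ and $s$.

Sum over $\kappa$ as in Theorem 7. Lemma 5 then applies to tree $\pi$ and action $j$ with $B=160\ln(KT)/Q_{\pi,j}$. At the root of this tree, $P_jQ_{\pi,j}=\alpha^{N-1}$. Summing over trees and actions, the regret is at most
$$\#\{\text{exploration steps}\}+\Gamma^d\Big(\sum_t\frac{\alpha}{\pi^t_{a^t}}+160NL^N\ln(KT)\,\alpha^{1-N}\Big),$$
where the sum is over the steps at which some tree $\pi^t$ is run.

The first term has expectation $N\alpha T$. Each summand $\alpha/\pi^t_{a^t}$ is at most $2\alpha/p^t_{a^t}$, which has expectation $2N\alpha$. The failure event adds at most 2 to the expected regret. Both $\alpha T$ and $\alpha^{1-N}$ are at most $2T^{1-1/N}$, and the theorem follows. ∎

## 6. Real-Valued Time Selection Functions

A time selection function $I:X\to[0,1]$ paired with a rule $F$ acts like a randomized rule, which follows $F$ with probability $I(x)$. We therefore let $F(x,i)$ be any distribution on $[N]$, and read $\ell_{F(x,i)}$ as the expected loss under that distribution.

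In the *$\epsilon$-game*, Predictor names a nonempty set $Z\subseteq[N]$ and, for each $i\in Z$, a distribution $z(i)$ supported on $Z$. Breaker picks $i\in Z$ and keeps the rules $F\in V_i$ with $\|F(x,i)-z(i)\|_1>\epsilon$. Let $\mathrm{cd}_\epsilon$ be the resulting dimension.

**Theorem 13** *If $d=\mathrm{cd}_\epsilon(\mathcal F)$ is finite, then*
$$R_T^{MAB}(\mathcal F)\le\epsilon T+(C_N\log T)^{3d+N+2}\,T^{1-1/N}.$$
*If $\mathrm{cd}_\epsilon(\mathcal F)=\infty$ for some $\epsilon>0$, then $R_T(\mathcal F)=\Omega(T)$. Hence, in either model, the regret is sublinear if and only if $\mathrm{cd}_\epsilon(\mathcal F)$ is finite for every $\epsilon>0$.*

**Proof** *Upper bound.* Build the trees from the $\epsilon$-game, and subtract $\epsilon$ from each loss difference in the definition of $R_{u,j}(F)$. Until the first step at which $\|F(x^t,j)-z_u^t(j)\|_1>\epsilon$, this reduced difference is at most $\ell^t_j-\ell^t_{z^t_u(j)}$. It is always at most 1. So the proof of Lemma 5 goes through.

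For the tests, write $z_u(j)=(1-\mu)e_j+\mu z'$, where $e_j$ is the point mass at $j$ and $z'$ is supported on $Z_u\setminus\{j\}$. A test is awake when $\mu>0$. Multiply $\lambda_c(\omega)$ by $\mu$, and replace the loss of $z_u(j)$ and its estimate by $z'\cdot\ell$ and $z'\cdot\hat\ell$. The increments $X_c^t$, summed over $\kappa$, still dominate those of $G_{u,j}$, because
$$\ell_j-\ell_{z_u(j)}-\alpha_j^u\le\mu\,(\ell_j-z'\cdot\ell-\alpha_j^u).$$
The inequality in the proof of Claim 6 holds for every $k\in Z_u\setminus\{j\}$, so it can be averaged over $z'$. Also $z'\cdot\hat\ell\le2/Q_{\pi,j}$ whenever $\bar\lambda_c>0$. The proof of Theorem 12 now applies, and restoring the subtracted terms costs at most $\epsilon T$.

*Lower bound.* Let $\mathcal T$ now be the compact set of $N$-tuples of stochastic matrices, with the largest $\ell_1$ distance between corresponding rows as the metric. Let $\Omega$ consist of the probability vectors proportional to $(1,r,\dots,r^{N-1})$ for $r=1,\dots,N2^N$. Any $N$ of them are linearly independent. Define $\mathrm{val}_q$ for each $q\in\Omega$ as in Section 4.

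Suppose a nonempty compact set $S$ has $\mathrm{val}_q(S)\le0$ for all $q\in\Omega$. For each $q$, the proof of Lemma 8 gives a nonempty set $C_q$ such that, for $i\in C_q$, the distribution $\sum_kq_kf_k(i)$ is independent of $f\in S$ and supported on $C_q$. Some $N$ of the vectors $q$ share the same set $Z$. By linear independence, $f_k(i)$ is independent of $f$ for all $k$ and all $i\in Z$. So $z(i)=f_i(i)$ defines a move of Predictor.

The nonempty compact subsets of $\mathcal T$ form a compact space in the Hausdorff metric, and each $\mathrm{val}_q$ is continuous on it. Hence there is $c>0$ with the following property. If $\mathrm{val}_q(S)\le c$ for all $q\in\Omega$, then some move $(Z,z)$ satisfies $\|f_i(i)-z(i)\|_1\le\epsilon/2$ for all $f\in S$ and $i\in Z$.

Round all matrices $F(x,\cdot)$ to a finite net of accuracy $\min(c,\epsilon)/2$, and define $U^{x,f}$ using the rounded values. Define a height $H_q$ as in Theorem 9, with "$\mathrm{val}_q>c$" in place of "positive value". If some $H_q$ is infinite at the initial position, the adversary of Theorem 9 forces expected regret at least $cT/2$, allowing for the rounding.

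Otherwise put $H=\sum_qH_q$. No $H_q$ increases when a position shrinks. So the set of tuples $f$ that do not lower $H$ is empty or has $\mathrm{val}_q\le c$ for every $q$. Let the position recommend a corresponding move, fixing one move for each subset of the net so that only finitely many occur.

If $\|F_i(x,i)-z(i)\|_1>\epsilon$, then the rounded value is more than $\epsilon/2$ from $z(i)$, so the rounded tuple lowers $H$. The voting argument of Theorem 9 therefore gives $\mathrm{cd}_\epsilon(\mathcal F)<\infty$. ∎

## 7. Conclusion and Open Problems

For arbitrary classes of modification rules and Boolean time selection functions, sublinear regret is equivalent to finite cycle dimension. The largest exponent of a sublinear regret is $1-1/N$, with full or with partial information.

Three questions remain.

1. The factor depending on the dimension lies between $2^{\Omega(d)}$ and $(\log T)^{O(d)}$. In particular, we do not know whether sublinear regret with two actions always implies $O(\sqrt T)$ with no logarithms.

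2. The algorithm needs standard cycles, much as Littlestone's algorithm needs the dimensions of version spaces. It would be useful to find natural classes for which it can be made efficient.

3. When regret is defined on the algorithm's distributions, finite cycle dimension is sufficient but not necessary. For example, with two actions and infinitely many contexts, take all rules that at each context either keep both actions or exchange them. The cycle dimension is infinite, but no rule changes the uniform distribution. We do not know whether that model also has a polynomial gap.
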